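# Sharp local rates for minimax methods at strongly unique solutions: dependence on the dimension and on the evaluation schedule

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; Second-order correction; Order of convergence; Lower bound; Secant update

**Abstract.** The trust-region method of Wang and Wang for minimax problems converges superlinearly, with one gradient evaluation and two function evaluations per successful iteration. We determine the best possible local rate at a strongly unique minimizer when the gradients are Lipschitz. For every dimension $n$, and every ordering of the evaluations in which function evaluations have positive lower density, the optimal error at the $j$th evaluation is $\exp(-\Theta(A_j))$, where $A_j$ obeys an explicit recurrence. The lower bound covers adaptive and randomized methods with unlimited memory. It holds almost surely for one fixed distribution of strongly convex $C^2$ problems. A correction method with weighted secant updates attains it locally, without any independence assumption on its steps. On these problems, convergent runs of the Wang–Wang method with bounded, uniformly positive definite matrices have order exactly three. The best order for the same budget is $(3+\sqrt{17})/2$ if $n=1$ and $2+\sqrt2$ if $n\ge2$.

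## 1. Introduction

We study the finite minimax problem

$$\min_{x\in\mathbf R^n}F(x)=\max_{1\le i\le p}f_i(x),\tag{1.1}$$

where $f=(f_1,\dots,f_p)^T$ has a locally Lipschitz Jacobian $f'$. A minimizer $x^*$ is *strongly unique* if, for some $\gamma>0$ and all $x$ near $x^*$,

$$F(x)\ge F(x^*)+\gamma\|x-x^*\|.\tag{1.2}$$

This is the classical condition for quadratic convergence of linearization methods in Chebyshev approximation [6,7].

Because $F$ is nonsmooth, a good SQP step may increase it. Fletcher [2] dealt with this by a second-order correction, and Yuan [3] proved superlinear convergence of the resulting method. Zhou and Tits [4] combined corrections with a nonmonotone search. Wang and Wang [1] use the averaging rule of Zhang and Hager [5] and compute a correction in every iteration. We call their method Algorithm WW. Its correction spends a second evaluation of $f$ and reuses the Jacobian. The tables in [1] show the exchange: on several problems the gradient count falls slightly while the function count nearly doubles. The theory in [1] gives superlinear convergence, but does not say how much such an exchange can achieve.

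Related rates are known for systems of equations. Taking $m$ steps with one Jacobian gives order $m+1$ [8,9]. King [10] and Werner [11] gain order, for smoother functions, by evaluating the derivative away from the iterate. The sequential secant method has R-order at least $\tau_n$, the positive root of

$$\tau^{n+1}=\tau^n+1,\tag{1.3}$$

provided its steps stay uniformly linearly independent. See [9,12], and [13] for stabilized variants.

Limits on the attainable order go back to Brent, Winograd and Wolfe [14] and Woźniakowski [15]. Novak, Ritter and Woźniakowski [16] obtained average-case bounds for scalar equations under Gaussian measures. Recently Colbrook [17] proved the Kung–Traub conjecture, and Castro Marín [18] proved the Cordero–Torregrosa conjecture for systems. Both conjectures concern iterations without memory. To our knowledge, matching bounds have not been given for methods with memory in a fixed dimension and with a general ordering of the evaluations.

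To state our result, let a *value call* at $q$ return $f(q)$ and a *gradient call* return $f'(q)$. Number the calls $j=1,2,\dots$ and denote their points by $q_j$. The sequence of their kinds is the *schedule*. We take call 1 to be a gradient call and call 2 a value call, which can always be arranged by adding two calls. A schedule is *admissible* if its value calls have positive lower density.

Let $v(j)$ and $g(j)$ be the indices of the last value call and the last gradient call among the first $j$ calls. For $j\ge2$ put

$$\pi(j)=\begin{cases}\max\{g(j),\,j-n\},&\text{if call } j\text{ is a value call},\\ v(j),&\text{if call } j\text{ is a gradient call},\end{cases}$$

and define

$$A_1=A_2=1,\qquad A_{j+1}=A_{v(j)}+A_{\pi(j)}.\tag{1.4}$$

For admissible schedules we prove two matching statements.

- Started near a strongly unique minimizer, one algorithm achieves $\|q_j-x^*\|\le e^{-cA_j}$ (Theorem 3.1).
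- On almost every problem from one fixed distribution, any given method has $\|q_j-x^*\|\ge e^{-CA_j}$ (Theorem 4.1). The method may be randomized and may choose its schedule adaptively.

The problems in the second statement satisfy all the assumptions that [1] places on the functions. They are of class $C^2$, and we claim no lower bound for smoother classes.

Section 2 states the algorithm and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 computes the resulting orders and compares them with that of Algorithm WW, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on the call or iteration index.

## 2. Algorithm

Let $B$ be symmetric positive definite. For a point $x$ and a $p\times n$ matrix $J$, define

$$T(x,J)=x+\arg\min_{d\in\mathbf R^n}\Big\{\max_i\,(f(x)+Jd)_i+\tfrac12\langle d,Bd\rangle\Big\}.\tag{2.1}$$

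Computing $T$ is a convex quadratic program. For $J=f'(x)$ it gives the usual SQP step.

Our algorithm differs from repeated second-order correction in two main ways. Gradients are evaluated at the newest predicted solution, where $f$ itself is not evaluated; this is in the spirit of [10,11]. Between gradient calls, $J$ is refitted to the function values by weighted least squares. Least-squares secant models are known, see for example [19]. The weights below are chosen to match the accuracy of each secant equation.

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $B$ and an admissible schedule. Set $q_1=q_2=x_0$, $s_1=0$, $J_1=f'(x_0)$ and $j=2$.

*Step 1.* If call $j$ is a gradient call, set $J_j=f'(q_j)$ and go to Step 3.

*Step 2.* Evaluate $f(q_j)$ and let $g=g(j)$. If $j=g+1$, set $J_j=J_g$. Otherwise put $\delta=\|s_g\|+\|s_{g+1}\|$ and let $J_j$ minimize

$$\Psi_j(J)=\frac{\|J-J_g\|_F^2}{\delta^2}+\sum_{i=g+1}^{j-1}\frac{\|Js_i-f(q_{i+1})+f(q_i)\|^2}{i^2\|s_i\|^4}.\tag{2.2}$$

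*Step 3.* Set $q_{j+1}=T(q_{v(j)},J_j)$ and $s_j=q_{j+1}-q_j$. If call $j$ is a value call and $s_j=0$, stop.

*Step 4.* Set $j:=j+1$ and go to Step 1.

The matrix of the normal equations of (2.2) is

$$H_j=\delta^{-2}I+\sum_{i=g+1}^{j-1}u_iu_i^T,\qquad u_i=\frac{s_i}{i\|s_i\|^2}.\tag{2.3}$$

Thus Step 2 can be carried out by rank-one updates. The algorithm uses neither $\gamma$ nor a Lipschitz constant.

## 3. Convergence analysis

In this section we make two assumptions and write $J^*=f'(x^*)$ and $F^*=F(x^*)$.

**Assumption 3.1.** On a ball around $x^*$, $\|f'(x)-f'(y)\|_F\le L\|x-y\|$.

**Assumption 3.2.** The point $x^*$ satisfies (1.2).

Neither linear independence nor strict complementarity is required. In particular, more than $n+1$ functions may be active.

**Lemma 3.1.** *For every schedule, $A_j\le A_{j+1}\le2A_j$. If call $j$ is a value call, then $A_{j+1}\ge(1+2^{-n})A_j$. Hence $A_j$ grows at least geometrically if the schedule is admissible.*

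**Proof.** The first assertion follows by induction. Indeed, $A_{j+1}$ equals $A_j+A_{\pi(j)}$ at a value call, $2A_{j-1}$ at a gradient call that follows a value call, and $A_j$ at any other gradient call. At a value call $\pi(j)\ge j-n$, so $A_{\pi(j)}\ge2^{-n}A_j$. □

**Lemma 3.2.** *There are $\varepsilon,C>0$ with the following property. If $\|x-x^*\|\le\varepsilon$ and $\|J-J^*\|\le\varepsilon$, then $x^+=T(x,J)$ satisfies $\|x^+-x^*\|\le\frac12\|x-x^*\|$ and*

$$\|x^+-x^*\|\le C\big(\|(J-J^*)(x^+-x)\|+\|x-x^*\|^2\big).\tag{3.1}$$

**Proof.** The convex function $d\mapsto\max_i(f(x^*)+J^*d)_i$ agrees with $F(x^*+d)$ up to $o(\|d\|)$. By (1.2) and convexity, it is at least $F^*+\gamma\|d\|$ for every $d$.

Put $R=f(x)-f(x^*)-J(x-x^*)$ and $\ell(y)=\max_i(f(x)+J(y-x))_i$. If $\varepsilon\le\gamma/2$, then for all $y$,

$$\ell(y)\ge F^*+\tfrac\gamma2\|y-x^*\|-\|R\|,\qquad \ell(x^*)\le F^*+\|R\|.\tag{3.2}$$

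Comparing $x^+$ with $x^*$ in (2.1) gives

$$\tfrac\gamma2\|x^+-x^*\|\le2\|R\|+\tfrac12\|B\|\|x-x^*\|^2\le2\|(J-J^*)(x-x^*)\|+C\|x-x^*\|^2.$$

For small $\varepsilon$ this proves the contraction. To obtain (3.1), write $x-x^*=(x^+-x^*)-(x^+-x)$ and move the term $2\varepsilon\|x^+-x^*\|$ to the left side. □

Write $e_j=\|q_j-x^*\|$.

**Lemma 3.3.** *If $e_1$ is small enough, then Lemma 3.2 applies at every step, so that $e_{j+1}\le\frac12e_{v(j)}$ for $j\ge2$. The algorithm can stop only at $x^*$. At every value call at which it does not stop,*

$$\|(J_j-J^*)H_j^{1/2}\|_F\le3L.\tag{3.3}$$

**Proof.** We use induction on $j$; in particular $e_i\le e_1$ for $i\le j$. If call $j$ is a gradient call or $j=g(j)+1$, then $\|J_j-J^*\|\le Le_1$ and Lemma 3.2 applies.

At any value call $i$ where Lemma 3.2 applies, we have

$$\tfrac12e_i\le\|s_i\|\le\tfrac32e_i.\tag{3.4}$$

In particular, $s_i=0$ only if $q_i=x^*$. Taking $i=g+1$ gives

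$$\tfrac12\max\{e_g,e_{g+1}\}\le\delta\le4\max\{e_g,e_{g+1}\}.\tag{3.5}$$

Hence $\|J_g-J^*\|_F\le2L\delta$, which proves (3.3) for $j=g+1$.

Now let $j\ge g+2$ be a value call. For $g<i<j$,

$$\|J^*s_i-f(q_{i+1})+f(q_i)\|\le Le_i\|s_i\|\le2L\|s_i\|^2.$$

Thus $\Psi_j(J^*)\le4L^2\sum_{i\ge1}i^{-2}\le9L^2$. Since $J_j$ minimizes the quadratic $\Psi_j$,

$$\Psi_j(J^*)=\Psi_j(J_j)+\|(J_j-J^*)H_j^{1/2}\|_F^2,$$

and (3.3) follows. As $H_j\succeq\delta^{-2}I$, we get $\|J_j-J^*\|\le3L\delta\le12Le_1$. So Lemma 3.2 applies again. □

The next lemma replaces the usual independence assumption on secant steps. A step that adds little to $H_j$ must already produce a small error, and the determinant of $H_j$ measures both effects. Telescoping such determinants is a familiar device in least-squares estimation [20].

**Lemma 3.4.** *In the setting of Lemma 3.3, let $j$ be a value call at which the algorithm does not stop, and let $g=g(j)$. Put $\hat e_i=e_i$ for $i>g$ and $\hat e_i=\delta$ for all integers $i\le g$. Then*

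$$e_{j+1}\le(Cj)^j\,e_{g+1}\prod_{i=g+1}^j\hat e_{i-n}.\tag{3.6}$$

**Proof.** For $g<i\le j$, (3.3) gives

$$\|(J_i-J^*)s_i\|\le3L\,i\|s_i\|^2\,(u_i^TH_i^{-1}u_i)^{1/2}.$$

Define $H_{j+1}=H_j+u_ju_j^T$, whatever the kind of call $j+1$. We have $\det H_{i+1}/\det H_i=1+u_i^TH_i^{-1}u_i$. Therefore (3.1) and (3.4) imply

$$\frac{e_{i+1}}{e_i}\le C\,i\,e_i\Big(\frac{\det H_{i+1}}{\det H_i}\Big)^{1/2}.$$

Multiply these inequalities and use $\det H_{g+1}=\delta^{-2n}$. This yields

$$e_{j+1}\le(Cj)^j\,e_{g+1}\,(\det H_{j+1})^{1/2}\prod_{i=g+1-n}^j\hat e_i.\tag{3.7}$$

Let $1\le k\le n$. Restrict the quadratic form of $H_{j+1}$ to the orthogonal complement of the vectors $u_i$ with $i>j-k+1$. This subspace has codimension at most $k-1$. Hence the $k$th largest eigenvalue of $H_{j+1}$ is at most

$$\delta^{-2}+\sum_{i=g+1}^{j-k+1}\|u_i\|^2\le16\,\hat e_{j-k+1}^{-2}.$$

The last inequality is clear if the sum is empty. Otherwise it follows from $\|u_i\|\le2/e_i$, $e_{i+1}\le e_i/2$ and (3.5). Consequently

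$$(\det H_{j+1})^{1/2}\le4^n\prod_{i=j-n+1}^j\hat e_i^{-1}.$$

Substituting in (3.7) proves (3.6). □

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and the schedule is admissible. There is a constant $\Gamma$ such that, for every $x_0$ close enough to $x^*$, all points generated by Algorithm 2.1 satisfy*

$$\|q_j-x^*\|\le\big(\Gamma\|x_0-x^*\|\big)^{A_j}.$$

**Proof.** For a sufficiently large constant $C_1$, put $t_2=e_1$ and $t_{j+1}=t_j(C_1j)^{j/A_{j+1}}$. By Lemma 3.1, $t_j$ increases to $\Gamma e_1$ for some finite $\Gamma$. Take $e_1<1/\Gamma$. We show by induction that $e_i\le t_j^{A_i}$ for all $i\le j$. This holds for $j=2$.

If call $j$ is a gradient call, then $e_j\le e_{v(j)}$ by Lemma 3.3. Hence (3.1) gives

$$e_{j+1}\le Ce_{v(j)}^2\le Ct_j^{A_{j+1}}.$$

If it is a value call, we may assume that the algorithm does not stop. Summing (1.4) gives

$$A_{j+1}=A_{g+1}+\sum_{i=g+1}^jA_{\max\{g,\,i-n\}}.$$

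By (3.5), $\delta\le4t_j^{A_g}$. So (3.6) yields $e_{j+1}\le(4Cj)^jt_j^{A_{j+1}}$.

In both cases $e_{j+1}\le t_{j+1}^{A_{j+1}}$. □

## 4. Lower bound

Before call $j$, a *method* chooses the kind of the call, its point $q_j$, and an approximation $\hat x_j$ that need not be evaluated. These choices are measurable functions of a random seed and all earlier answers, defined for every sequence of answers. A method that stops is continued by value calls whose answers it ignores.

**Theorem 4.1.** *For each $n\ge1$ there is a probability distribution $\mathcal P_n$ on problems (1.1) with $p=n+1$ that has the following properties.*

*(1) Each $f_i$ is $C^2$, with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$ on $\mathbf R^n$. The vectors $(\nabla f_i(x),-1)$ are linearly independent for every $x$. The minimizer $x^*$ is strongly unique, and all its multipliers are positive.*

*(2) For every method, the following holds with probability one. If the schedule it produces is admissible, then there is a finite $C$, depending on the problem and the seed, such that*

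$$\min\{\|q_j-x^*\|,\ \|\hat x_j-x^*\|\}\ge e^{-CA_j}\qquad\text{for all }j.$$

By Fubini's theorem, for any given randomized method the bound holds almost surely on almost every fixed problem.

As in [14,15], the proof uses perturbations that change none of the earlier answers. Here they are all built in advance into one random function.

### 4.1. The distribution

Fix a smooth $\phi:\mathbf R\to[0,1]$ with $\phi=1$ on $(-\infty,0]$ and $\phi=0$ on $[1,\infty)$. For each integer $l\ge1$, let $R=2^{-l}$ and let $Z_l$ be a maximal $R$-separated subset of the unit ball. Every point of that ball is within $R$ of $Z_l$. By comparison of volumes, $|Z_l|\le(3/R)^n$, and any point is within $2R$ of at most $5^n$ elements of $Z_l$.

For $z\in Z_l$ and $s\in\{0,\dots,l-1\}$, set

$$\chi_{l,z,s}(x)=\phi\big(l(\|x-z\|/R-1)-s\big).$$

This function equals 1 for $\|x-z\|\le R$ and vanishes for $\|x-z\|\ge2R$. Its gradient vanishes outside the shell

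$$1+\frac sl<\frac{\|x-z\|}R<1+\frac{s+1}l.\tag{4.1}$$

The functions of level $l$ are

$$\psi_{l,z,s,0}=l^{-6}R^2\chi_{l,z,s},\qquad\psi_{l,z,s,i}=l^{-6}R\,(x-z)_i\,\chi_{l,z,s}\quad(1\le i\le n).$$

Let $\{\psi_\nu\}$ consist of all these functions and the constant 1. With independent standard normal vectors $\zeta_\nu\in\mathbf R^n$, define

$$\xi(x)=\sum_\nu\psi_\nu(x)\zeta_\nu,$$

and then

$$f_{n+1}(x)=\tfrac12\|x\|^2-\frac1{n+1}\sum_{i=1}^nx_i,\qquad f_i(x)=f_{n+1}(x)+x_i+\xi_i(x)\quad(i\le n).\tag{4.2}$$

Write $\|h\|_*=\sup_x\max\{\|h(x)\|,\|h'(x)\|,\|h''(x)\|\}$. Let $E$ be the event $\|\xi\|_*\le\eta$, where $\eta\in(0,1/8]$ is a small constant depending on $n$.

**Lemma 4.1.** *The series for $\xi$, summed by levels, converges almost surely in $\|\cdot\|_*$, and $\Pr(E)>0$. If $\eta$ is small enough, then on $E$ the problem (4.2) has property (1) of Theorem 4.1, and $x^*$ is the unique zero of $x+\xi(x)$.*

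**Proof.** Every function of level $l$ has norm at most $Cl^{-4}$, and each point lies in the supports of at most $Cl$ of them. If all coefficients of level $l$ have norm at most $l$, that level therefore contributes at most $Cl^{-2}$ to $\|\xi\|_*$. Level $l$ has at most $e^{Cl}$ coefficients, so the probabilities that this condition fails are summable. Convergence follows from the Borel–Cantelli lemma.

With positive probability, all sufficiently high levels together contribute at most $\eta/2$. Independently, the finitely many remaining terms do so with positive probability. Hence $\Pr(E)>0$.

On $E$ the map $-\xi$ is a contraction. So $x+\xi(x)$ has a unique zero $x^*$, with $\|x^*\|\le\eta$, and all $f_i$ are equal there. The Hessian bounds are immediate. Linear independence holds because $I+\xi'$ is invertible.

The multiplier equations at $x^*$ read

$$(I+\xi'(x^*))^T(\lambda_1,\dots,\lambda_n)^T=\tfrac1{n+1}(1,\dots,1)^T-x^*,\qquad\sum_{i=1}^{n+1}\lambda_i=1.$$

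For small $\eta$, every $\lambda_i$ is close to $1/(n+1)$. Thus 0 lies in the interior of the simplex with vertices $\nabla f_i(x^*)$. Convexity now gives (1.2) on all of $\mathbf R^n$. □

We define $\mathcal P_n$ to be the law of (4.2) conditioned on $E$. The probabilities below refer to the unconditioned Gaussian law.

### 4.2. The solution avoids predictable hyperplanes

Fix the seed of the method. Call a scalar function $h$ *invisible* to a set of calls if $h=0$ at the points of its value calls and $\nabla h=0$ at the points of its gradient calls.

Each answer reveals finitely many linear functionals of $(\zeta_\nu)$ with square-summable coefficients. We use a standard fact about adaptive Gaussian observations [21]: given the answers, the coefficients have the same conditional law as if the observed functionals had been fixed in advance. This follows by conditioning on one answer at a time.

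In particular, condition on the first $j$ answers. Let $w$ be a unit vector, and let $h=\sum\theta_\nu\psi_\nu$ be a finite combination with $\sum\theta_\nu^2=1$ that is invisible to these calls. Then

$$\xi=\xi^\circ+t\,hw,\qquad t=\sum\theta_\nu\langle w,\zeta_\nu\rangle,\tag{4.3}$$

where, conditionally, $t$ is standard normal and independent of $\xi^\circ$. The reason is that invisibility makes the unit coefficient vector $(\theta_\nu w)_\nu$ orthogonal to every observed functional.

**Lemma 4.2.** *Fix $\xi^\circ$, $h$, numbers $r,u>0$ and a hyperplane $\Pi$ with unit normal $w$. Consider the real numbers $t$ for which $\|\xi^\circ+thw\|_*\le\eta$ and the zero $x(t)$ of $G_t(x)=x+\xi^\circ(x)+th(x)w$ satisfies*

$$|h(x(t))|\ge u,\qquad\operatorname{dist}(x(t),\Pi)\le r.$$

*These numbers form a set of diameter at most $4r/u$.*

**Proof.** Take two such numbers $t,t'$. Put $d=x(t')-x(t)$ and $b=(t-t')h(x(t'))$. Then $G_t(x(t'))-G_t(x(t))=bw$, so $\|d-bw\|\le\eta\|d\|$. It follows that $\|d\|\le|b|/(1-\eta)$ and $|\langle w,d\rangle|\ge|b|/2$. On the other hand, $|\langle w,d\rangle|\le2r$. Hence $|t-t'|u\le4r$. □

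For a large integer $K$, define

$$a_1=a_2=K,\qquad a_{j+1}=a_{v(j)}+a_{\pi(j)}+Kj,\qquad r_j=2^{-a_j}.\tag{4.4}$$

As in Lemma 3.1, $a_j$ is nondecreasing. Also $a_{j+1}\le2a_j+Kj$, so $a_j\le K3^j$.

Choose measurably a hyperplane $\Pi_j$ containing the points $q_i$ with $\max\{1,j-n+1\}\le i\le j$, and a hyperplane $\hat\Pi_j$ containing $\hat x_j$. Both are determined by the first $j-1$ answers. Let $S_j$ be the event that $E$ holds and $x^*$ is farther than $r_j$ from both hyperplanes.

**Lemma 4.3.** *There are $C$ and $K_0$, depending only on $n$, such that for $K\ge K_0$ and $j\ge2$,*

$$\Pr\big((S_1\cap\dots\cap S_j)\setminus S_{j+1}\big)\le CK^62^{(14-K)j}+2^{1-K-j}.\tag{4.5}$$

**Proof.** Condition on the first $j$ answers. Let $\Pi$ be one of $\Pi_{j+1}$ and $\hat\Pi_{j+1}$, with unit normal $w$. Put

$$l=a_{\pi(j)}+j,\qquad R=2^{-l}=2^{-j}r_{\pi(j)},\qquad u=\tfrac13\,l^{-6}4^{-j}r_{v(j)}r_{\pi(j)}.$$

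Call $z\in Z_l$ *free* if $\|q_i-z\|>2R$ for all $i\le\pi(j)$. On $S_1\cap\dots\cap S_j$, each of these points $q_i$ is farther than $r_{\pi(j)}\ge4R$ from $x^*$. Hence, on that event, every $z\in Z_l$ within $R$ of $x^*$ is free.

For each free $z$ we construct a function $h_z$ that is allowed in (4.3) and satisfies

$$|h_z(x)|\ge u\quad\text{whenever }\|x-z\|\le R\text{ and }\operatorname{dist}(x,\Pi_j)\ge r_j.\tag{4.6}$$

It will be supported in the closed ball of radius $2R$ about $z$, and hence invisible to calls $1,\dots,\pi(j)$.

*Case (1). Call $j$ is a gradient call.* Then calls $\pi(j)+1,\dots,j$ are all gradient calls. Since $l>j$, one of the $l$ disjoint shells (4.1) contains none of their points. For its index $s$, take $h_z=\psi_{l,z,s,0}$. This function is invisible, and it equals $l^{-6}R^2=3u$ for $\|x-z\|\le R$.

*Case (2). Call $j$ is a value call.* Then calls $\pi(j)+1,\dots,j$ are value calls at points of $\Pi_j$. Choose a unit vector $\theta\in\mathbf R^{n+1}$ such that

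$$\Lambda(x)=\theta_0R+\sum_{i=1}^n\theta_i(x-z)_i$$

vanishes on $\Pi_j$. The function $h_z=\sum_{i=0}^n\theta_i\psi_{l,z,0,i}=l^{-6}R\Lambda\chi_{l,z,0}$ is invisible. If $\|x-z\|\le R$ and $D=\operatorname{dist}(x,\Pi_j)\ge r_j$, then

$$|\Lambda(x)|=\frac{D}{\sqrt{1+\operatorname{dist}(z,\Pi_j)^2/R^2}}\ge\frac D{2+D/R}\ge\tfrac13\min\{D,R\}\ge\tfrac13\,2^{-j}r_j.$$

This proves (4.6).

In either case, write $\xi=\xi^z+t_zh_zw$ as in (4.3). Let $I_z$ be the set of those $t\in[-l,l]$ that satisfy the conditions of Lemma 4.2 for $\xi^z$, $h_z$, $r_{j+1}$, $u$ and $\Pi$, and also satisfy $\|x(t)-z\|\le R$. The set $I_z$ depends only on $\xi^z$.

Suppose that $S_1,\dots,S_j$ hold and $\operatorname{dist}(x^*,\Pi)\le r_{j+1}$. Taking $z$ within $R$ of $x^*$ and using (4.6), we see that some free $z$ has $|t_z|>l$ or $t_z\in I_z$. For large $K$, the first alternative has probability at most $2|Z_l|e^{-l^2/2}\le2^{-l}$.

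For the second alternative, the normal density is below $1/2$ and $\Pr(|t_z|\le l)\ge1/2$. Lemma 4.2 and independence therefore give

$$\Pr(t_z\in I_z)\le\frac{2r_{j+1}}u\Pr(I_z\ne\emptyset)\le\frac{4r_{j+1}}u\Pr\big(I_z\ne\emptyset,\ |t_z|\le l\big).\tag{4.7}$$

We claim that at most $5^n$ of the events on the right can occur together. Suppose that $t\in I_z$ and $|t_z|\le l$. Then, for large $K$,

$$\|\xi\|_*\le\eta+2l\|h_z\|_*\le\eta+Cl^{-3}\le\tfrac12.$$

So $x+\xi(x)$ has a unique zero $\bar x$, which does not depend on $z$. If $\|\bar x-z\|>2R$, then $h_z(\bar x)=0$ and hence $\bar x=x(t)$. This contradicts $\|x(t)-z\|\le R$. Thus $z$ is within $2R$ of $\bar x$, which proves the claim.

Summing (4.7) over the free $z$ bounds the probability of the second alternative by

$$4\cdot5^n\,r_{j+1}/u=12\cdot5^n\,l^6\,4^j\,2^{-Kj}.$$

Finally, $K+j\le l\le K4^j$. Adding the bounds for the two hyperplanes and averaging over the answers gives (4.5). □

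**Proof of Theorem 4.1.** Part (1) is Lemma 4.1.

For part (2), note that no value call precedes call 2, and that the constant function 1 is invisible to gradient calls. Applying (4.3) and Lemma 4.2 with $h=1$ and $u=1$ gives $\Pr(E\setminus S_j)\le8\cdot2^{-K}$ for $j=1,2$.

The sum of (4.5) over $j\ge2$ tends to zero as $K\to\infty$. Hence, almost surely on $E$, there is a $K$ for which all the events $S_j$ hold. For this $K$, both $q_j$ and $\hat x_j$ are farther than $2^{-a_j}$ from $x^*$ for every $j$.

It remains to compare $a_j$ with $A_j$. Let $\mu_j=\max_{i\le j}a_i/A_i$. By (1.4) and (4.4),

$$\mu_{j+1}\le\mu_j+Kj/A_{j+1}.$$

For an admissible schedule, Lemma 3.1 shows that $\mu_j$ is bounded. This proves (2) for each fixed seed. Integrating over the seed completes the proof. □

## 5. Comparison of orders

Theorems 3.1 and 4.1 reduce questions about optimal order to the recurrence (1.4). We say that $\rho$ is the *optimal order* for a class of schedules if two things hold after $k$ iterations:

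- Under the hypotheses of Theorem 3.1, Algorithm 2.1 with a schedule in the class has error at most $\exp(-c\rho^k)$.
- Under $\mathcal P_n$, every method with a schedule in the class almost surely has error at least $\exp(-C\rho^k)$.

Define $V_s=0$ for $s\le0$, $V_1=1$, and $V_{s+1}=V_s+V_{s-n}$ for $s\ge1$. Induction gives $V_s=\Theta(\tau_n^s)$, with $\tau_n$ as in (1.3).

**Corollary 5.1.** *For iterations consisting of one gradient call followed by $m\ge1$ value calls, the optimal order is the spectral radius $\rho(n,m)$ of*

$$M=\begin{pmatrix}V_{m+n+1}-V_{m+1}&V_{m+1}\\2(V_{m+n}-V_m)&2V_m\end{pmatrix}.$$

*For fixed $n$, $\rho(n,m)=\Theta(\tau_n^m)$. If all calls after the first are value calls, the optimal order per call is $\tau_n$.*

**Proof.** At a gradient call $g$, let $(X,Y)=(A_g,A_{g+1})$. Put

$$c_s=X\quad(1-n\le s\le0),\qquad c_1=Y,\qquad c_{s+1}=c_s+c_{s-n}\quad(s\ge1).\tag{5.1}$$

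Checking the initial values shows that $c_s=(V_{s+n}-V_s)X+V_sY$.

If $m$ value calls follow, then $A_{g+s}=c_s$ for $0\le s\le m+1$. The pair at the next gradient call is $(c_{m+1},2c_m)$, which is the image of $(X,Y)$ under $M$.

For $m\ge2$ the matrix $M$ is positive. For $m=1$ the map is $(X,Y)\mapsto(X+Y,2Y)$. In both cases the two coordinates grow as $\Theta(\rho(n,m)^k)$. The remaining assertions follow from $V_s=\Theta(\tau_n^s)$. □

Table 1 lists values of this formula. The last row grows only linearly in $m$. In any fixed dimension, further corrections eventually raise the order exponentially.

**Table 1.** Optimal order $\rho(n,m)$, rounded to three decimals.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|---|
| $n=1$ | 2 | 3.562 | 5.646 | 9.217 | 14.865 | 24.083 |
| $n=2$ | 2 | 3.414 | 4.828 | 7 | 10.424 | 15.262 |
| $n=3$ | 2 | 3.414 | 4.562 | 6 | 8.243 | 11.657 |
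| $n\ge m$ | 2 | 3.414 | 4.562 | 5.646 | 6.702 | 7.742 |

The column $m=2$ is the budget of Algorithm WW. A method might try to exceed it by saving evaluations and spending them unevenly. The next result excludes this.

**Theorem 5.1.** *Let $\rho=(3+\sqrt{17})/2$ if $n=1$, and $\rho=2+\sqrt2$ if $n\ge2$. For every schedule, if at most $k$ gradient calls and $2k$ value calls precede call $j$, then $A_j\le3\rho^k$. Hence $\rho$ is the optimal order among all admissible schedules with this cumulative budget.*

**Proof.** Since $\rho=\rho(n,2)$, Corollary 5.1 shows that $\rho$ is attained. By induction, $A_j$ does not increase with $n$. It therefore suffices to prove the inequality for $n=1,2$. Set

$$(\kappa,\omega,\lambda)=\Big(\tfrac{1+\sqrt{17}}4,\tfrac53,\tfrac34\Big)\ \text{ for }n=1,\qquad(\kappa,\omega,\lambda)=\Big(\tfrac1{\sqrt2},\tfrac32,\tfrac23\Big)\ \text{ for }n=2.$$

A gradient call followed by $m$ value calls sends $(X,Y)$ to $(c_{m+1},2c_m)$ if $m\ge1$, and to $(Y,Y)$ if $m=0$.

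We first show that $\lambda Y\le X\le Y$ at every gradient call. The initial pair is $(1,1)$, and $X\le Y$ follows from Lemma 3.1. For the other inequality we need $c_{m+1}\ge2\lambda c_m$ for all $m\ge1$. For $n=1$ this is again Lemma 3.1. For $n=2$,

$$(c_1,c_2,c_3,c_4)=(Y,\ X+Y,\ 2X+Y,\ 2X+2Y).$$

This gives the inequality for $m=1,2,3$, and (5.1) extends it to all $m$.

Let $\Phi=X+\kappa Y$, and let $\Phi_m$ be the same expression at the next pair. Direct calculation gives

$$\Phi_0=(1+\kappa)Y,\qquad\Phi_1=X+(1+2\kappa)Y,\qquad\Phi_2=\rho\Phi,$$

and, for $n=2$, $\Phi_3=\sqrt2\rho\Phi$.

The ratios $\Phi_0/\Phi$ and $\Phi_1/\Phi$ are largest at $X=\lambda Y$. There they are below $1.13$ and $2.13$ for $n=1$, and below $1.25$ and $2.25$ for $n=2$. In each case these numbers are below $\rho/\omega^2$ and $\rho/\omega$, respectively. Thus

$$\Phi_m\le\rho\,\omega^{m-2}\Phi\tag{5.2}$$

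for $0\le m\le n+1$. For $m\ge n+1$ we have $\Phi_{m+1}=\Phi_m+\Phi_{m-n}$. Since $\omega^{n+1}\ge\omega^n+1$, (5.2) holds for every $m$.

Suppose that $N_G$ gradient calls and $N_F$ value calls precede call $j$. Split these calls into blocks, each a gradient call followed by value calls, and apply (5.2) to every block. The first coordinate of the final pair is $A_j$, so

$$A_j\le(1+\kappa)(\rho/\omega^2)^{N_G}\omega^{N_F}.$$

Since $\rho/\omega^2>1$, the right side is at most $3\rho^k$. □

Finally we determine the order of Algorithm WW itself, run with stopping tolerance zero. Its step $d_k$ minimizes

$$m_k(s)=\max_i(f(x_k)+f'(x_k)s)_i+\tfrac12\langle s,B_ks\rangle$$

over $\|s\|_\infty\le\Delta_k$. The corrected step $\bar d_k$ solves the same problem with $f(x_k)$ replaced by $f(x_k+d_k)-f'(x_k)d_k$. It is reset to $d_k$ if $\|\bar d_k-d_k\|>\|d_k\|$. It is accepted, without reducing the radius, if

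$$\frac{C_k-F(x_k+\bar d_k)}{m_k(0)-m_k(d_k)}>\mu,\tag{5.3}$$

where $\mu<1$ and the reference value satisfies $C_k\ge F(x_k)$.

**Theorem 5.2.** *Suppose that Algorithm WW generates an infinite sequence $x_k\to x^*$, with $\sigma_1I\preceq B_k\preceq\sigma_2I$ for some $\sigma_1,\sigma_2>0$.*

*(1) Under Assumptions 3.1 and 3.2, $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3)$.*

*(2) Under $\mathcal P_n$, if the matrices and the other choices of the algorithm are measurable functions of earlier answers, then almost surely any such run satisfies $\|x_k-x^*\|\ge\exp(-C3^k)$ for all $k$.*

**Proof.** (1) Let $e=\|x_k-x^*\|$, with $k$ large. From (3.2) and $m_k(d_k)\le m_k(0)$ we get $\|d_k\|=O(e)$. Also $m_k(x^*-x_k)\le m_k(0)-\gamma e/2$. Convexity and $\|d_k\|\le\sqrt n\Delta_k$ then give

$$m_k(0)-m_k(d_k)\ge\tfrac\gamma2\min\{e,\Delta_k\}\ge c\|d_k\|.$$

The objectives of the two subproblems differ uniformly by $O(\|d_k\|^2)$, and $\|\bar d_k\|\le2\|d_k\|$. Hence $F(x_k+\bar d_k)\le m_k(d_k)+O(\|d_k\|^2)$. So (5.3) holds for all large $k$, and $\Delta_k$ is bounded away from zero.

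Consequently $x^*-x_k$ is eventually feasible in both subproblems. Comparing it with $d_k$ by means of (3.2) gives $\|x_k+d_k-x^*\|=O(e^2)$.

Let $y$ be the corrected trial point before any reset. Apply (3.2) with $x=x_k+d_k$ and $J=f'(x_k)$, for which $\|R\|=O(e^3)$. By convexity, the quadratic term at $x^*$ exceeds that at $y$ by at most $\sigma_2e\|y-x^*\|$. Thus

$$(\gamma/2-\sigma_2e)\|y-x^*\|\le2\|R\|=O(e^3).$$

The correction has size $O(e^2)$, whereas $\|d_k\|=e+O(e^2)$. So no reset occurs and $x_{k+1}=y$.

(2) Every gradient call $g>1$ of Algorithm WW is made at the point of the preceding value call, that is, $q_g=q_{g-1}$. Consider a value call $j$ with $\pi(j)=g(j)=g>1$. On $S_1\cap\dots\cap S_j$, all of $q_1,\dots,q_g$ are then farther than $r_{g-1}$ from $x^*$.

For such $j$ we may therefore replace $a_{\pi(j)}$ and $r_{\pi(j)}$ by $a_{g-1}$ and $r_{g-1}$, both in (4.4) and in the definitions of $l$, $R$ and $u$. The definition of a free point and the rest of the proof of Lemma 4.3 are unchanged. So Theorem 4.1 holds with the corresponding replacement in (1.4). The modified sequence is still nondecreasing, and it grows by a factor of at least $1+2^{-n-1}$ at each value call.

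By part (1), every late iteration consists of one gradient call and two value calls. If its gradient call is $g$, then $q_{g-1}=x_k$ and $q_{g+2}=x_{k+1}$. The modified recurrence gives $A_{g+1}=2A_{g-1}$ and $A_{g+2}=3A_{g-1}$, which proves the bound. □

## 6. Conclusions

For minimax problems with Lipschitz gradients and a strongly unique solution, the recurrence (1.4) gives the optimal local rate in every dimension and for every admissible schedule. Algorithm 2.1 attains this rate. Memory, randomization and adaptive scheduling cannot exceed it, even on almost every problem from one fixed distribution.

At such solutions the superlinear convergence proved in [1] improves to cubic convergence, and no higher order can be guaranteed for that algorithm. Using the same evaluations differently raises the order to $2+\sqrt2$ for $n\ge2$ and to $(3+\sqrt{17})/2$ for $n=1$, and no further.

Two cases are not settled here. One is the optimal rate at solutions that are not strongly unique. The other is the rate for smoother functions, where (1.4) can be exceeded: the order $1+\sqrt2$ of [10,11] is larger than $\rho(n,1)=2$.
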